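# ELSA: An Elite Selection Method for Stochastic Problems that Pays Once per Individual

Claude

*Autonomous unpublished manuscript*

## 1 NOTATIONS

We work in the noisy $(\mu+\lambda)$ setting of LUCIE, due to Lecarpentier, Templier, Rachelson and Wilson [17]. Their main theorem charges each individual in every generation that it lives through. We prove that one charge per lifetime suffices, and we determine the optimal logarithmic factor of that charge. This section defines the quantities involved, and Section 2 states the results.

Fix integers $\mu,\lambda\ge1$ and reals $0<\epsilon\le1$, $0<\delta\le1/2$, and let $n=\mu+\lambda$. The letters $C,c$ denote positive universal constants that may change from line to line.

The population $\mathrm{Ind}^g$ of generation $g\ge 1$ consists of $\mu$ *parents* and $\lambda$ new individuals, the *offspring*. At birth, individual $i$ receives a law on $[0,1]$ whose mean is its fitness $f_i$. Each evaluation of $i$ is a fresh independent draw from this law. A *rule* makes a finite number $SC^g$ of evaluations in generation $g$ and then selects the $\mu$ next parents. The other individuals are discarded for good.

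The initial parents and all offspring are produced by an *environment*. It may be randomized and may use the entire past, including true fitness values, evaluations and the state of the rule. Any mutation or crossover scheme is thus allowed. We write $\mathcal F^g$ for this past, up to and including the births of generation $g$.

Let $f_{(k)}$ be the $k$-th largest fitness in $\mathrm{Ind}^g$. Let $\mathrm{Top}^g$ contain the $\mu$ fittest individuals, with ties broken by label, and let $\mathrm{Bot}^g$ contain the others. The gaps and the complexity of a generation are

$$
\Delta_i^g\overset{\text{def}}{=}\begin{cases}f_i-f_{(\mu+1)}&\text{if } i\in\mathrm{Top}^g,\\ f_{(\mu)}-f_i&\text{if } i\in\mathrm{Bot}^g,\end{cases}
\qquad h_i^g\overset{\text{def}}{=}\frac1{\max(\Delta_i^g,\epsilon/2)^{2}},
\qquad H^{g,\frac\epsilon2}\overset{\text{def}}{=}\sum_{i\in\mathrm{Ind}^g}h_i^g .
$$

Note that $1\le h_i^g\le4/\epsilon^2$. For a run of $G$ generations, the *lifetime complexity* counts each of the $\mu+\lambda G$ individuals once, at its hardest generation:

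$$
\bar h_i\overset{\text{def}}{=}\max_{g\le G:\ i\in\mathrm{Ind}^g}h_i^g,\qquad \bar H^G\overset{\text{def}}{=}\sum_i\bar h_i .
$$

We also set

$$
\varphi(h)\overset{\text{def}}{=}h\left(\ln\frac\mu\delta+\ln(1+\ln h)\right),\qquad \Phi^G\overset{\text{def}}{=}\sum_i\varphi(\bar h_i).
$$

Finally, we use two criteria for a selection.

- It is *$(\epsilon,\mu)$-optimal* if $f_i\ge f_{(\mu)}-\epsilon$ for every selected $i$. This is the criterion of [14, 17].
- It is *strongly optimal* if $f_i\ge f_j-\epsilon$ for every selected $i$ and every discarded $j$. This is the criterion of [4], and it is what the stopping test of LUCIE certifies when its confidence intervals hold.

The second criterion implies the first, because any selection other than $\mathrm{Top}^g$ discards a member of $\mathrm{Top}^g$. A rule is *correct* (respectively *strongly correct*) if, for every environment and every fixed $g$, the selection of generation $g$ meets the first (respectively second) criterion with probability at least $1-\delta$.

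## 2 MAIN RESULTS

Theorem 4.2 of [17] bounds the expected cost of one generation of LUCIE by

$$
O\Big(\big(H^{g,\frac\epsilon2}\ln(H^{g,\frac\epsilon2}/\delta)\big)^{1/\gamma}\Big),\qquad 0<\gamma<0.57. \tag{1}
$$

Our upper bounds concern a new rule, ELSA (Elite seLection with a Sample Archive), defined in Section 3. It knows neither $G$ nor the gaps.

ELSA may be given a *companion*. This is any single-generation procedure that uses its own fresh evaluations and, on every population, returns a wrong selection with probability at most $\delta/2$. The *default companion* is one generation of ELSA at risk $\delta/2$, with a private empty archive and no companion.

**Theorem 2.1.** *ELSA is strongly correct when it has no companion, or a companion that meets the strong criterion, such as the default one. It is correct when its companion meets the $(\epsilon,\mu)$ criterion.*

**Theorem 2.2 (main theorem).** *For every environment, every $G$, and any companion or none, ELSA satisfies*

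$$
\mathbb E\left(\sum_{g=1}^G SC^g\right)\le C\,\mathbb E\left(\sum_i\bar h_i\Big(\ln\frac\mu\delta+\ln(1+\ln\bar h_i)\Big)\right). \tag{2}
$$

*If the companion alone would use $T^g$ evaluations on $\mathrm{Ind}^g$, then also*

$$
\mathbb E(SC^g\mid\mathcal F^g)\le4\lambda+8\,\mathbb E(T^g\mid\mathcal F^g). \tag{3}
$$

*With the default companion, the right-hand side of Equation 3 is at most $C\sum_{i\in\mathrm{Ind}^g}\varphi(h_i^g)$.*

The last statement already removes the exponent $1/\gamma$ from Equation 1 and replaces $\ln H$ by $\ln\mu+\ln\ln H$. The main contribution is Equation 2. Each individual appears in it once, and the logarithmic factor involves neither $G$ nor $\lambda$.

To state optimality, call *overhead* of a rule the supremum of $\mathbb E(\sum_{g\le G}SC^g)/\mathbb E(\bar H^G)$ over all environments and all $G$. Let $\rho$ and $\rho_{\mathrm{strong}}$ be the infima of the overhead over correct and strongly correct rules.

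**Theorem 2.3.** *For all $\mu,\lambda\ge1$, $\epsilon\le1/16$ and $\delta\le1/8$, with universal constants,*

$$
\rho_{\mathrm{strong}}=\Theta\Big(\ln\frac\mu\delta+\ln\ln\frac1\epsilon\Big),
\qquad
c\Big(\ln\frac{\min(\mu,\lambda/\epsilon)}\delta+\ln\ln\frac1\epsilon\Big)\le\rho\le\rho_{\mathrm{strong}} .
$$

The overhead of ELSA is therefore optimal up to a constant under the strong criterion. It is also optimal under the criterion of [17] whenever $\mu\le(\lambda/\epsilon)^{O(1)}$, which includes every $\lambda\ge\mu$. We leave the value of $\rho$ open for larger $\mu$.

**Earlier work on one generation.** For a fixed population, bounds better than Equation 1 are known. LUCB costs $O(H\ln(H/\delta))$ [14]. For exact selection, Chen, Gupta and Li [4] obtain the analogue of Equation 2 with $G=1$. Chen, Li and Qiao [5] refine it to instance optimality within doubly logarithmic factors. For $\mu=1$ and Gaussian noise, the instance-wise complexity was recently determined up to constants [1, 18].

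We claim no gain over these results when $G=1$. By Equation 3, ELSA inherits the cost of any chosen procedure that is valid in our model. Over a run, Proposition 7.2 shows that it can beat every restarted single-generation procedure, even an instance-optimal one, by a factor of order $\mu$.

**Earlier work on arriving individuals.** Streaming algorithms return one final $(\epsilon,\mu)$-optimal set among $N$ arms with $O(N\epsilon^{-2}\ln(\mu/\delta))$ samples [12]; see also [2]. Braverman et al. [3] obtain bounds of a similar form for an $\epsilon$-best arm of a sliding window. These bounds do not adapt to individual gaps.

Hong and Nelson [11] study selection of the best among systems revealed sequentially. Eckman and Henderson [7] show that reusing data that guided a search can invalidate selection guarantees. The same difficulty arises here, because the survival of an individual depends on its stored evaluations. A union bound over all individuals ever born restores validity, but it replaces $\ln\mu$ by $\ln(\mu+\lambda G)$, which is unbounded in $G$. To our knowledge, Equation 2 is the first gap-dependent bound that charges each individual once with an overhead independent of $G$.

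## 3 THE ELSA ALGORITHM

Each generation runs *passes* $t=1,2,\dots$ with budgets $B_t=\lambda2^t$. Each pass goes through *levels* $r=1,\dots,R$ of precision $\eta_r=2^{-r}$, where $R=\lceil\log_2(3/\epsilon)\rceil$. Elimination by levels follows [4, 5, 15]. What is new is the management of stored estimates.

With $\kappa=256$, define

$$
\begin{gathered}
z_r=\frac{\kappa\mu r}\delta,\qquad u(r,t)=4^r\lceil3\ln(z_rt)\rceil,\qquad u_r=u(r,1),\qquad p(r,t)=(z_rt)^{-5},\\
W_r=\kappa\mu r^2u_r,\qquad K_r=\lceil\log_2W_r\rceil,\qquad M_r=\kappa\mu(K_r+1).
\end{gathered}
$$

We have not optimized the constants. Since $z_r\ge512r$, we have

$$
4u_r\le u_{r+1}\le8u_r,\qquad u(r,t)\le2u_r\ \text{ if }t\le z_r,\qquad W_r\le z_r^2u_r,\qquad K_r+1\le z_r. \tag{4}
$$

The last inequality follows from $W_r\le4^rz_r^3$.

A *level-$r$ estimate* of $i$, made in pass $t$, is the mean $x_i$ of $u(r,t)$ fresh evaluations. It is *accurate* if $|x_i-f_i|\le\eta_r$. By Hoeffding's bound, conditionally on everything that precedes it, it is inaccurate with probability at most $p(r,t)$.

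**Shortlist.** Let $m=\mu+1$. At level $r$ of pass $t$, a set $S$ is reduced in rounds $j=1,2,\dots$ as long as more than $4m$ individuals remain. In round $j$, put $\alpha_j=(\eta_r/8)(3/4)^{j-1}$. Evaluate each remaining individual $\lceil\ln(2^{j+1}/p(r,t))/(2\alpha_j^2)\rceil$ times, and keep the half (rounded down) with the highest empirical means in that round. The final set is the *shortlist* of $S$.

**Archive.** The archive starts empty. It holds at most one estimate per parent and level, called a *record*. Each record has an *age*, initially $0$.

**Pass $t$.** First perform *ageing*: add $B_t$ to the age of every record, and delete each level-$r$ record whose age exceeds $W_r$. Then let the active set be $\mathrm{Act}=\mathrm{Ind}^g$, with $k=\mu$ places to fill and nobody accepted. For $r=1,\dots,R$:

1. Let $\mathrm{List}$ consist of the active parents and the shortlist of the active offspring.
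2. Give each active offspring a fresh level-$r$ estimate $x_i$. For each active parent, let $x_i$ be its level-$r$ record. A parent without one *requests* a fresh estimate, which becomes its record.
3. If $r=R$, return the accepted individuals together with the $k$ members of $\mathrm{List}$ with the largest estimates.
4. Otherwise, let $a$ and $b$ be the $k$-th and $(k+1)$-th largest estimates in $\mathrm{List}$. Accept each $i\in\mathrm{List}$ with $x_i>b+3\eta_r$. Reject each $i\in\mathrm{Act}$ with $x_i<a-2\eta_r$. Remove both kinds from $\mathrm{Act}$, and decrease $k$ by the number just accepted.
5. If $k=0$, return the accepted individuals. If $k=|\mathrm{Act}|$, return them together with $\mathrm{Act}$.

These steps are well defined whatever the estimates are. Either $\mathrm{List}=\mathrm{Act}$ or $|\mathrm{List}|\ge2m$, so $|\mathrm{List}|\ge k+1$. Only the $k$ leaders of $\mathrm{List}$ can be accepted, and none of them can be rejected.

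**Budget.** Suppose the next empirical mean needs $u$ evaluations while only $w<u$ remain of the budget $B_t$. The pass then *aborts*. If that mean was requested by a parent, it is nevertheless drawn and archived with probability $w/u$ just before the abort. Conditionally on its past, pass $t$ thus uses at most $B_t$ evaluations in expectation.

After an abort, the companion, if any, is resumed for at most $B_t$ evaluations. If it stops, its answer is the selection. Otherwise pass $t+1$ begins.

**End of generation $s$.** The records of discarded individuals are dropped. For each level $r$, let $2^j$ be the largest power of two that divides $s$ and satisfies $j\le K_r$. Define the *window* $I_r(s)=\{s-2^j+1,\dots,s\}$. If more than $M_r$ level-$r$ records were created during the generations of $I_r(s)$, all level-$r$ records are deleted. We call this a *purge*.

A complete pass needs only $O(\ln(2t))$ evaluations when the other parameters are fixed. Since $B_t$ grows exponentially, the number of passes per generation has a deterministic bound. All costs of ELSA below are therefore finite.

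## 4 PROOF OF THEOREM 2.1

**Claim:** For every environment and every fixed $g$, the probability that a pass of generation $g$ returns a set that is not strongly optimal is at most $\delta/2$.

The theorem follows by adding the risk $\delta/2$ of the companion. The analysis of one pass is close to those of [4, 5]. The difference is that the archive contains estimates which have already influenced who survives. Lemma 4.4 deals with this.

Call $S'\subseteq S$ an *$\alpha$-cover* of $S$ if, for each $j\in S\setminus S'$, at least $m$ members of $S'$ have fitness at least $f_j-\alpha$.

For $k\le\min(m,|S|)$, the $k$-th largest fitness of an $\alpha$-cover is within $\alpha$ of that of $S$. Indeed, either the $k$ fittest members of $S$ are all kept, or the definition applies to one of them. Taking $k=m$ shows that a $\beta$-cover of an $\alpha$-cover is an $(\alpha+\beta)$-cover. Adding the same individuals to $S$ and $S'$ preserves a cover.

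The first lemma is the halving argument of [8, 13], in the form that we need.

**Lemma 4.1.** *At level $r$ of pass $t$, the shortlist of $S$ costs at most $C|S|u(r,t)$ evaluations. It is an $\eta_r$-cover of $S$ except with probability at most $(m+4)p(r,t)$.*

*Proof.* Write $p=p(r,t)$. Round $j$ has at most $2^{1-j}|S|$ participants, so it costs at most $C|S|4^r(8/9)^j(j+\ln(1/p))$. Summing over $j$ gives the cost.

Suppose round $j$ has $s>4m$ participants. Each empirical mean is off by more than $\alpha_j$ with probability at most $2^{-j}p$. By the union bound and Markov's inequality, the following holds except with probability $(m+4)2^{-j}p$: none of the $m$ fittest is off, and at most $s/4$ participants are off.

On this event the kept half is a $2\alpha_j$-cover. This is immediate if the $m$ fittest are kept. Otherwise the fittest dropped individual $i$ is not off. At least $\lfloor s/2\rfloor-\lfloor s/4\rfloor\ge m$ kept individuals are not off either, and their fitness is at least $f_i-2\alpha_j$. We conclude with $\sum_j2\alpha_j\le\eta_r$. □

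A pass is *faulty* if, at some level, one of the following happens:

- a completed shortlist is not an $\eta_r$-cover;
- a fresh estimate in Step 2 of a member of $\mathrm{List}\cup\mathrm{Top}^g$ is inaccurate (this includes every new record);
- more than $1/16$ of the active offspring receive inaccurate estimates in Step 2.

A pass is *tainted* if the archive contains an inaccurate record just after its ageing step. It is *clean* if it is neither faulty nor tainted.

**Lemma 4.2.** *Conditionally on its past, pass $t$ is faulty with probability at most $\delta/(\kappa t^2)$.*

*Proof.* At level $r$, with $p=p(r,t)$, the three events have probabilities at most $(m+4)p$, $(4m+2\mu)p$ and $16p$. These bounds come from Lemma 4.1, the union bound and Markov's inequality respectively. Their sum is at most $32\mu p\le z_r^{-4}t^{-5}$, and $\sum_rz_r^{-4}\le\delta/\kappa$. □

Say that level $r$ is *useful* for $i$ in generation $g$ if $4^r\le100\,h_i^g$. Level $1$ is always useful.

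**Lemma 4.3.** *In a clean pass of generation $g$:*

*(a) if $i$ has an accurate estimate at level $r$ and is active at level $r+1$, then level $r+1$ is useful for $i$;*

*(b) any returned set is strongly optimal.*

*Proof.* We first show by induction on the level that accepted individuals lie in $\mathrm{Top}^g$ and rejected ones in $\mathrm{Bot}^g$. If this holds before level $r$, then $|\mathrm{Act}\cap\mathrm{Top}^g|=k$. Let $f^+$ be the lowest fitness in $\mathrm{Act}\cap\mathrm{Top}^g$, let $f^-$ be the highest in $\mathrm{Act}\cap\mathrm{Bot}^g$, and write $\eta=\eta_r$. The set $\mathrm{List}$ is an $\eta$-cover of $\mathrm{Act}$, and all its estimates are accurate. Hence

$$
f^+-2\eta\le a\le f^++\eta,\qquad f^--2\eta\le b\le f^-+\eta .
$$

An accepted $i$ satisfies $f_i>b+2\eta\ge f^-$, so $i\in\mathrm{Top}^g$. An active $i\in\mathrm{Top}^g$ satisfies $x_i\ge f^+-\eta\ge a-2\eta$, so it is not rejected. This completes the induction.

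*Proof of (a).* Suppose that $x_i$ is accurate and $\Delta_i^g>5\eta$. If $i\in\mathrm{Bot}^g$, then $x_i<f^+-4\eta\le a-2\eta$, and $i$ is rejected. If $i\in\mathrm{Top}^g$, then $i\in\mathrm{List}$, since otherwise $m>k$ active individuals would have fitness at least $f_i-\eta>f^-$. Moreover $x_i>f^-+4\eta\ge b+3\eta$, so $i$ is accepted.

An individual as in (a) therefore has $\Delta_i^g\le10\eta_{r+1}$. Also $\epsilon/2<3\eta_R\le3\eta_{r+1}$. Together these give $4^{r+1}\le100h_i^g$.

*Proof of (b).* Step 5 can only return $\mathrm{Top}^g$. In Step 3, let $i$ be one of the $k$ chosen individuals, and let $j$ be active and not chosen. If $j\in\mathrm{List}$, then $f_i\ge f_j-2\eta_R$. If not, one of the $m>k$ members of $\mathrm{List}$ with fitness at least $f_j-\eta_R$ is not chosen, so $f_i\ge f_j-3\eta_R$. In both cases $f_i\ge f_j-\epsilon$.

If the returned set is $\mathrm{Top}^g$, we are done. Otherwise some chosen individual lies in $\mathrm{Bot}^g$, and some active individual that is not chosen lies in $\mathrm{Top}^g$. The lowest selected fitness and the highest discarded fitness are then both attained in $\mathrm{Act}$, where the inequality has just been proved. □

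The next lemma shows that, at a fixed generation, only a few of all the records ever created can still be present. The windows are those of a binary indexed tree [10], truncated at length $2^{K_r}$.

**Lemma 4.4.** *For every fixed $g$, the archive at the start of generation $g$ contains an inaccurate record with probability at most $\delta/4$.*

*Proof.* We may assume $g\ge2$. Fix a level $r$. Put $s_0=g-1$ and $s_{l+1}=s_l-|I_r(s_l)|$. Stop after the first window of length $2^{K_r}$, or on reaching $0$. Until then the window lengths are strictly increasing powers of two. We obtain at most $K_r+1$ *deterministic* windows, which together contain every generation $s$ with $g-1-2^{K_r}<s\le g-1$.

Consider a level-$r$ record created in generation $s$ and present at the start of generation $g$. Each intermediate generation has added at least $2$ to its age, so $2(g-1-s)\le W_r\le2^{K_r}$. Thus $s$ lies in one of the windows $I_r(s_l)$. The record was not purged at the end of generation $s_l$. It is therefore among the first $M_r$ level-$r$ records created in that window.

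For fixed $l$ and $j$, the decision to create the $j$-th level-$r$ record of $I_r(s_l)$ is taken before its evaluations are drawn. The probability that this record exists and is inaccurate is thus at most $z_r^{-5}$, whatever the environment does. Consequently,

$$
\begin{aligned}
\mathbb P(\text{an inaccurate record is present})&\le\sum_r(K_r+1)M_rz_r^{-5}&&\text{(union bound)}\\
&\le\sum_rz_r^{-2}&&\text{(Equation 4)}\\
&\le\delta/4. &&\square
\end{aligned}
$$

*Proof of the claim.* By Lemma 4.2, generation $g$ has a faulty pass with probability at most $\delta/4$. If it has none and its initial archive is accurate, then all its passes are clean. Lemmas 4.4 and 4.3(b) conclude the proof. □

## 5 PROOF OF THEOREM 2.2

**Claim:** ELSA uses at most $C\,\mathbb E(\Phi^G)$ evaluations in expectation over $G$ generations, and each generation obeys Equation 3.

The proofs in [14, 17] sum the tail of the stopping time within one generation. Here the environment may wait for an inaccurate record and then present an expensive population. Deleted records must also be paid for again. We show that each of these costs is a small fraction of the total budget, and then solve for that total.

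Three lemmas come first, and the end of the section assembles them. Over generations $1,\dots,G$, let:

- $Y$ be the sum of the budgets of all passes started;
- $D$ be the sum of the budgets of the passes that are not clean;
- $N_r$ be the number of level-$r$ records created.

A level-$r$ record costs at least $u_r$ evaluations, and a pass respects its budget in expectation. Hence

$$
\mathbb E\Big(\sum_ru_rN_r\Big)\le\mathbb E(Y). \tag{5}
$$

The geometric growth of $u_r$ in Equation 4 also gives, for every $h\ge1$,

$$
\sum_{r:\ 4^r\le100h}u_r\le C\varphi(h). \tag{6}
$$

A parent's request at level $r$ of pass $t$, made with remaining budget $w$, is granted with probability $\pi=\min(1,w/u(r,t))$. Give it a *credit* of $\pi u_r$ if level $r$ is useful for that parent in that generation, and $0$ otherwise. Let $Z^{g,t}$ be the total credit of pass $t$ of generation $g$, and let $Z$ be the total credit of the run.

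**Lemma 5.1.** $\mathbb E(D)\le\frac2\kappa\mathbb E(Y)$.

*Proof.* By Lemma 4.2, faulty passes contribute at most $\mathbb E(Y)/\kappa$ in expectation.

By the ageing rule, the passes tainted by a given inaccurate level-$r$ record have total budget at most $W_r$. The expected number of such records is at most $z_r^{-5}\mathbb E(N_r)$. By Equations 4 and 5, tainted passes contribute at most

$$
\sum_rW_rz_r^{-5}\,\mathbb E(N_r)\le\sum_rz_r^{-3}u_r\,\mathbb E(N_r)\le\frac{\mathbb E(Y)}\kappa .\qquad\square
$$

**Lemma 5.2.** *If pass $t$ of generation $g$ is clean and aborts, then*

$$
B_t\le C\sum_{i\text{ offspring of generation }g}\varphi(h_i^g)+4Z^{g,t}.
$$

*Proof.* Write $\Psi$ for the sum over offspring, and note that $\lambda\le C\Psi$. Let $s_r$ be the number of offspring active at level $r$, with $s_r=0$ if that level is not entered. Let $n_r$ be the number of offspring for which level $r$ is useful.

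We have $s_1=n_1$. Lemma 4.3(a) and cleanliness give $s_r\le n_r+s_{r-1}/16$ for $r\ge2$. Since $u_r\le8u_{r-1}$, Equation 6 yields

$$
\sum_rs_ru_r\le2\sum_rn_ru_r\le C\Psi. \tag{7}
$$

All estimates of parents in a clean pass are accurate. By Lemma 4.3(a), every request is therefore made at a useful level.

We now distribute the whole budget $B_t$. Each empirical mean completed within the budget receives its number of evaluations. The mean that causes the abort receives the remaining budget. In this way a parent's request receives exactly $\pi\,u(r,t)$. By Lemma 4.1, the offspring at level $r$ receive at most $Cs_ru(r,t)$ in total.

At levels with $t\le z_r$ we have $u(r,t)\le2u_r$. By Equation 7, these levels receive at most $C\Psi+2Z^{g,t}$.

At levels with $t>z_r$ we have $r<t/512$, $n\le\lambda t$ and $u(r,t)\le4^{t/512}\lceil6\ln t\rceil$. These levels receive at most

$$
C\lambda t^2\,4^{t/512}\ln(2t)\le\tfrac12\lambda2^t+C\lambda .
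$$

Altogether $B_t\le C\Psi+2Z^{g,t}+B_t/2$, as required. □

**Lemma 5.3.** $\mathbb E(Z)\le C\,\mathbb E(\Phi^G)+\frac3\kappa\mathbb E(Y)$.

*Proof.* Give weight $u_r$ to each level-$r$ record. Conditioning on the past of each request shows that $\mathbb E(Z)$ is the expected total weight of the records created at useful levels.

Such a record, for individual $i$ and level $r$, is of one of two kinds. It is either the first record ever made for the pair $(i,r)$, or it replaces the previous record of that pair, which ageing or a purge has deleted. Records of the first kind satisfy $4^r\le100\bar h_i$. By Equation 6, their total weight is at most $C\Phi^G$. It remains to bound the weight of the deletions.

*Ageing.* The archive never holds more than $\mu$ level-$r$ records, so the total age ever added to them is at most $\mu Y$. At most $\mu Y/W_r$ of them are deleted by ageing. The weight deleted in this way is at most

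$$
\sum_r\frac{\mu u_r}{W_r}\,Y=\sum_r\frac Y{\kappa r^2}\le\frac{2Y}\kappa .
$$

*Purges.* Distinct level-$r$ windows of equal length are disjoint, so each generation lies in at most $K_r+1$ of them. There are therefore at most $(K_r+1)N_r/M_r=N_r/(\kappa\mu)$ purges at level $r$. Each deletes at most $\mu$ records. The weight deleted is at most $\sum_ru_rN_r/\kappa$, and Equation 5 bounds its expectation by $\mathbb E(Y)/\kappa$. □

These lemmas give the main theorem.

*Proof of Theorem 2.2.* Let $\tau$ be the last pass of generation $g$, and let $Y^g=\sum_{t\le\tau}B_t$. If $\tau=1$, then $Y^g=2\lambda$. Otherwise $Y^g\le4B_{\tau-1}$, and pass $\tau-1$ aborted. That pass is either counted in $D$ or covered by Lemma 5.2.

Each individual is an offspring at most once, $\varphi$ is increasing, and $\lambda G\le C\Phi^G$. Summing over $g$ gives $Y\le C\Phi^G+4D+16Z$. Hence

$$
\begin{aligned}
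\mathbb E(Y)&\le C\,\mathbb E(\Phi^G)+\frac{8+48}{\kappa}\,\mathbb E(Y)&&\text{(Lemmas 5.1 and 5.3)}\\
&\le C\,\mathbb E(\Phi^G)+\frac14\,\mathbb E(Y).&&(\kappa=256)
\end{aligned}
$$

As $Y$ is bounded, this gives $\mathbb E(Y)\le C\,\mathbb E(\Phi^G)$. The passes and the companion each use at most $\mathbb E(Y)$ evaluations in expectation, which proves Equation 2.

A pass $\tau\ge2$ starts only if the companion has not stopped, so $B_{\tau-1}\le T^g$. Thus $Y^g\le2\lambda+4T^g$. Equation 3 follows from $\mathbb E(SC^g\mid\mathcal F^g)\le2\,\mathbb E(Y^g\mid\mathcal F^g)$.

For the default companion, apply Equation 2 with $G=1$ and risk $\delta/2$ to the fixed population $\mathrm{Ind}^g$. This gives $\mathbb E(T^g\mid\mathcal F^g)\le C\sum_{i\in\mathrm{Ind}^g}\varphi(h_i^g)$, and the same sum dominates $\lambda$ up to a constant. □

## 6 PROOF OF THEOREM 2.3

**Claim:** For $\epsilon\le1/16$ and $\delta\le1/8$, every correct rule has overhead at least $c(\ln(\min(\mu,\lambda/\epsilon)/\delta)+\ln\ln(1/\epsilon))$. For strongly correct rules, $\min(\mu,\lambda/\epsilon)$ can be replaced by $\mu$.

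The upper bounds of Theorem 2.3 follow from Theorems 2.1 and 2.2, because $\bar h_i\le4/\epsilon^2$. The lower bounds use Bernoulli individuals whose fitness values are all drawn before the run. They do not need an adaptive environment.

We rely on the change of measure of [16, Lemma 1]. Let $\mathbb P$ and $\mathbb Q$ be the laws of a run on two fixed sequences of Bernoulli individuals. Suppose they differ only in the fitness of $j$, equal to $f$ and $f'$ respectively, both in $[1/4,3/4]$. Let $U_j$ count the evaluations of $j$ up to an almost surely finite stopping time, and let the event $E$ be determined by that time. With $\mathrm{kl}$ the binary relative entropy,

$$
6(f-f')^2\,\mathbb E_{\mathbb P}(U_j)\ \ge\ \mathrm{kl}(f,f')\,\mathbb E_{\mathbb P}(U_j)\ \ge\ \mathrm{kl}(\mathbb P(E),\mathbb Q(E))\ \ge\ \mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2. \tag{8}
$$

The middle inequality is the cited lemma, and the other two are elementary.

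The first lemma uses disjoint ranges of sample counts for different gaps, an idea found in [6]. The iterated logarithm in such bounds goes back to Farrell [9].

**Lemma 6.1.** *Every correct rule has overhead at least $c(\ln(1/\delta)+\ln\ln(1/\epsilon))$.*

*Proof.* Let $K\ge1$ be the largest integer with $K^K\le1/(8\epsilon)$. For $k=1,\dots,K$, put $d_k=K^{-k}/4\in[2\epsilon,1/4]$, and let $S=\sum_kd_k^2$. We take $G=1$ and build a population with $\nu=\max(\mu,\lambda)$ *tested* individuals. Each independently draws an index $k$ with probability $d_k^2/S$.

- If $\lambda\ge\mu$, the offspring are tested and have fitness $1/2-d_k$. One parent, the pivot, has fitness $1/2$. The other parents have fitness $1$.
- If $\lambda<\mu$, the parents are tested and have fitness $1/2+d_k$. One offspring, the pivot, has fitness $1/2$. The other offspring have fitness $0$.

A tested individual has gap $d_k$, the pivot has the smallest of these gaps, and the other gaps are at least $1/2$. Hence $\mathbb E(\bar H^1)\le2\nu K/S+4\nu\le3\nu K/S$.

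Fix a tested $j$ and condition on the other fitness values. Let $\mathbb P_k$ be the law of the run when $j$ has index $k$. Let $\mathbb Q$ be the law when $j$ lies at distance $2\epsilon$ from $1/2$ on the opposite side. Let $V$ be the event that the parents are selected. Correctness gives $\mathbb P_k(V)\ge1-\delta$ and $\mathbb Q(V)\le\delta$.

The two fitness values of $j$ differ by at most $2d_k$. With $y_k=d_k^2\,\mathbb E_k(U_j)$, Equation 8 yields

$$
24y_k\ge\tfrac78\ln(1/\delta)-\ln2\ge\tfrac12\ln(1/\delta). \tag{9}
$$

Put $a_k=1/(768d_k^2)$. Stop the run just before evaluation number $\lfloor a_k\rfloor+1$ of $j$, if it occurs. The left-hand side of Equation 8 is then at most $1/32$. Pinsker's inequality gives $\mathbb P_k(V,\,U_j\le a_k)\le\delta+1/8$. Thus $\mathbb P_k(V,\,U_j>a_k)\ge5/8$.

The events $E_k=V\cap\{a_k<U_j\le K^2a_k\}$ are disjoint subsets of $V$. At least half of the indices therefore satisfy $\mathbb Q(E_k)\le2\delta/K\le1/(4K)$. For such an index there are two cases.

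- If $\mathbb P_k(U_j>K^2a_k)\ge1/8$, then $y_k\ge K^2/6144$.
- Otherwise $\mathbb P_k(E_k)\ge1/2$, and Equation 8 gives $24y_k\ge\frac12\ln K$.

Together with Equation 9, this shows that $\mathbb E(U_j)=\sum_ky_k/S\ge c(K/S)\ln(K/\delta)$. Summing over the tested individuals gives an overhead of at least $c\ln(K/\delta)$.

Finally, maximality of $K$ gives $(K+1)^2>\ln\frac1{8\epsilon}\ge\frac14\ln\frac1\epsilon$. Hence $K/\delta\ge\max\big(1/\delta,\sqrt{\ln(1/\epsilon)}\big)$, which concludes the proof. □

The next lemma extends a symmetry argument of [5] to several generations.

Let $J\subseteq\mathrm{Ind}^1$, and fix the fitness of all individuals outside $J$. Take $q\le|J|$ values $v_1,\dots,v_q$ within distance $d\le1/4$ of $1/2$. Draw distinct labels $j_1,\dots,j_q$ uniformly from $J$. Under $\mathbb Q$, each $j_l$ has the *planted* fitness $v_l$, and the rest of $J$ has fitness $1/2$. The law $\mathbb P_l$ is the same, except that $j_l$ also has fitness $1/2$.

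**Lemma 6.2.** *Let $E_1,\dots,E_q$ be disjoint events, determined by the labels and the first $G$ selections, with $\mathbb P_l(E_l)\ge1/2$ for every $l$. Then, for some $l$,*

$$
\mathbb E_l\Big(\sum_{g\le G}SC^g\Big)\ge\frac{|J|-q+1}{6d^2}\Big(\frac12\ln q-\ln2\Big).
$$

*Proof.* Choose $l$ with $\mathbb Q(E_l)\le1/q$. Apply Equation 8 conditionally on the labels, and average using the joint convexity of $\mathrm{kl}$. This gives $6d^2\,\mathbb E_l(U_{j_l})\ge\frac12\ln q-\ln2$.

Under $\mathbb P_l$, given the other labels, $j_l$ is uniform among the $|J|-q+1$ remaining members of $J$ and is independent of the run. These members therefore receive $(|J|-q+1)\,\mathbb E_l(U_{j_l})$ evaluations in expectation. □

*Proof of the claim.* Lemma 6.1 bounds the overhead below by a positive constant, among other things. It thus suffices to prove the lower bound $c\ln\min(\mu,\lambda/\epsilon)-C$ for correct rules, and $c\ln\mu-C$ for strongly correct rules.

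*Case $\lambda>\mu/16$.* Take $G=1$, $J=\mathrm{Ind}^1$, $q=\mu+1$, and all $v_l=1/2+2\epsilon$. Let $E_l$ be the event that the selection is $\{j_1,\dots,j_q\}\setminus\{j_l\}$. Under $\mathbb P_l$, this is the only $(\epsilon,\mu)$-optimal selection, and $\bar H^1=n/(4\epsilon^2)\le17\lambda/(4\epsilon^2)$. Lemma 6.2 with $d=2\epsilon$ gives an overhead of at least $c\ln\mu-C$.

*Case $\lambda\le\mu/16$.* Let $J$ be the set of initial parents. Take $q=K\lambda$ and $G=2K$, and give every offspring fitness $1/2-\Delta$. The parameters depend on the criterion.

- For correct rules, $K=\lfloor\min((\mu/(16\lambda))^{1/3},1/(16\epsilon))\rfloor$ and $\Delta=2\epsilon K$. The planted values are $\lambda$ copies of $1/2-\Delta-2\epsilon k$ for each $k=1,\dots,K$.
- For strongly correct rules, $K=\lfloor\mu/(16\lambda)\rfloor$ and $\Delta=2\epsilon$. All planted values equal $1/2-4\epsilon$.

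In both constructions $K\ge1$ and $q\le\mu/16$, and we may take $d=2\Delta\le1/4$.

In the first construction, at most $\lambda$ individuals carry the lowest remaining planted value, and all others are fitter by at least $2\epsilon$. An $(\epsilon,\mu)$-optimal selection must discard all individuals with that value. In the second construction, a strongly optimal selection discards either $\lambda$ planted individuals or all that remain. In both, any $K$ successful generations remove every individual with a planted value.

Let $E_l$ be the event that $j_l$ is the only one of $j_1,\dots,j_q$ to survive generation $G$. Under $\mathbb P_l$, Markov's inequality shows that more than $K$ of the $2K$ generations fail with probability at most $2\delta\le1/4$. Only $2q$ individuals are discarded in total. By the independence used in Lemma 6.2, $j_l$ is among them with probability at most $2q/(\mu-q+1)\le2/15$. Hence $\mathbb P_l(E_l)\ge1/2$.

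Every population contains $\lambda$ offspring of fitness $1/2-\Delta$. Individuals of fitness $1/2$ therefore always have gap at least $\Delta$, even after failures. There are at most $3q$ other individuals, so

$$
\bar H^G\le\frac\mu{\Delta^2}+\frac{12q}{\epsilon^2}\le\frac{4\mu}{\Delta^2}.
$$

Lemma 6.2 gives an overhead of at least $c\ln q-C$. In the first construction $q\ge\frac12\min((\mu/16)^{1/3},\lambda/(16\epsilon))$. In the second, $q\ge\mu/32$. This proves both bounds. □

## 7 ADDITIONAL RESULTS ON FIXED SEQUENCES OF OFFSPRING

Theorem 2.3 concerns the worst environment. Under the strong criterion, the charge for an individual's hardest generation is also needed on each fixed sequence, in the following sense. The argument is the usual one-arm change of measure [16].

**Proposition 7.1.** *Let $\epsilon\le1/16$ and $\delta\le1/32$. Run a strongly correct rule on a fixed sequence of Bernoulli individuals with fitness in $[0.48,0.52]$. If $\mathbb P(i\in\mathrm{Ind}^g,\ h_i^g\ge h)\ge1/2$, then $i$ receives at least $c\,h\ln(1/\delta)$ evaluations in expectation by the end of generation $g$.*

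*Proof.* Put $d=\min(h^{-1/2},0.04)$. On the stated event, $\Delta_i^g\le d$ and $\epsilon\le2d$. If $i$ is selected, some discarded individual has fitness at least $f_i-d$. If $i$ is discarded, some selected individual has fitness at most $f_i+d$.

One of these two events has probability at least $1/4$. Define it with the original fitness values, so that it depends only on the selections. Lower $f_i$ by $4d$ in the first case, or raise it by $4d$ in the second. The event then implies a failure, so its probability is at most $\delta$. Equation 8 gives

$$
96d^2\,\mathbb E(U_i)\ge\tfrac14\ln(1/\delta)-\ln2\ge\tfrac1{20}\ln(1/\delta).\qquad\square
$$

The last result separates ELSA from every rule that starts afresh in each generation.

**Proposition 7.2.** *Let $\lambda=G=\mu\ge16$, $\epsilon=1/\mu$ and $\delta=\mu^{-2}$. There is a fixed sequence of individuals on which ELSA uses $O(\mu^3\ln\mu)$ evaluations in expectation, whereas restarting any correct single-generation procedure uses $\Omega(\mu^4\ln\mu)$.*

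*Proof.* Use Bernoulli individuals. The initial parents have fitness $1/2$. Each generation has one offspring of fitness $1/2-2\epsilon$ and $\lambda-1$ offspring of fitness $0$. By the union bound, a correct rule keeps the initial parents throughout with probability at least $1-G\delta=1-1/\mu$.

On that event, $\bar H^G\le2\mu/(4\epsilon^2)+4\mu^2=O(\mu^3)$. In all cases, $\bar H^G\le4(\mu+\mu^2)/\epsilon^2=O(\mu^4)$. Thus $\mathbb E(\bar H^G)=O(\mu^3)$, and Theorem 2.2 gives the bound for ELSA.

Now consider a restarted procedure in a generation where the initial parents are intact. Lowering any one parent to $1/2-4\epsilon$ makes its selection a failure. By Equation 8, each parent receives at least $c\,\epsilon^{-2}\ln(1/\delta)$ fresh evaluations in expectation. Summing over the $\mu$ parents and the $G$ generations gives $\Omega(\mu^4\ln\mu)$. □

On this sequence, the gap-free quantity $(\mu+\lambda G)\epsilon^{-2}\ln(\mu/\delta)$ is also of order $\mu^4\ln\mu$. Equation 2 is smaller than it by the same factor $\mu$.

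## REFERENCES

[1] P. M. Aronow, Nathan Kallus, and Patrick Lopatto. 2026. A Positive Resolution of the Gap-Entropy Conjecture. arXiv:2609.10529.

[2] Sepehr Assadi and Chen Wang. 2020. Exploration with Limited Memory: Streaming Algorithms for Coin Tossing, Noisy Comparisons, and Multi-Armed Bandits. In *STOC 2020*.

[3] Vladimir Braverman, Chen Wang, Liudeng Wang, and Samson Zhou. 2026. Online Learning with Recency: Algorithms for Sliding-window Streaming Multi-armed Bandits. arXiv:2606.08977.

[4] Lijie Chen, Anupam Gupta, and Jian Li. 2016. Pure Exploration of Multi-armed Bandit Under Matroid Constraints. In *COLT 2016*.

[5] Lijie Chen, Jian Li, and Mingda Qiao. 2017. Nearly Instance Optimal Sample Complexity Bounds for Top-k Arm Selection. In *AISTATS 2017*.

[6] Lijie Chen, Jian Li, and Mingda Qiao. 2017. Towards Instance Optimal Bounds for Best Arm Identification. In *COLT 2017*.

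[7] David J. Eckman and Shane G. Henderson. 2018. Reusing Search Data in Ranking and Selection: What Could Possibly Go Wrong? *ACM Transactions on Modeling and Computer Simulation* 28, 3.

[8] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. 2006. Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems. *Journal of Machine Learning Research* 7.

[9] R. H. Farrell. 1964. Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests. *Annals of Mathematical Statistics* 35, 1.

[10] Peter M. Fenwick. 1994. A New Data Structure for Cumulative Frequency Tables. *Software: Practice and Experience* 24, 3.

[11] L. Jeff Hong and Barry L. Nelson. 2007. Selecting the Best System When Systems Are Revealed Sequentially. *IIE Transactions* 39, 7.

[12] Tianyuan Jin, Keke Huang, Jing Tang, and Xiaokui Xiao. 2021. Optimal Streaming Algorithms for Multi-Armed Bandits. In *ICML 2021*.

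[13] Shivaram Kalyanakrishnan and Peter Stone. 2010. Efficient Selection of Multiple Bandit Arms: Theory and Practice. In *ICML 2010*.

[14] Shivaram Kalyanakrishnan, Ambuj Tewari, Peter Auer, and Peter Stone. 2012. PAC Subset Selection in Stochastic Multi-armed Bandits. In *ICML 2012*.

[15] Zohar Karnin, Tomer Koren, and Oren Somekh. 2013. Almost Optimal Exploration in Multi-Armed Bandits. In *ICML 2013*.

[16] Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. 2016. On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models. *Journal of Machine Learning Research* 17.

[17] Erwan Lecarpentier, Paul Templier, Emmanuel Rachelson, and Dennis G. Wilson. 2022. LUCIE: An Evaluation and Selection Method for Stochastic Problems (with Appendix). In *GECCO '22*. https://doi.org/10.1145/3512290.3528838

[18] Jiarui Yao, Jiaxi Zhao, and Xiangxin Zhou. 2026. Gap Entropy and Almost Instance-Wise Optimal Best-Arm Identification. arXiv:2609.13703.
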